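# Exact Curvature Conditions for Global Convergence of Coordinate Descent in Bayesian Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coordinate descent algorithms for Bayesian tomography replace the Poisson log-likelihood by a quadratic at each update. Their convergence is usually proved by choosing the curvature large enough to make the quadratic a bound. In this paper we determine how much curvature is actually required. We treat transmission data and emission data with positive background, assuming that each pixel lies on a ray with a nonzero count and that the curvature depends continuously on the image. For cyclic updates of at least four pixels, or at least four disjoint sets of pixels, we give a condition which is necessary and sufficient for global convergence under all smooth, strongly convex priors. For single-pixel updates the threshold is half the smallest bounding curvature. We then show that the threshold is lower when pixels are drawn independently at random: for bounded curvatures it is exactly half the Newton-Raphson curvature. In particular, undamped Newton-Raphson updates in independent random order converge almost surely from every initial image, under these priors and under generalized Gaussian Markov random fields with $1<p\le2$ on a connected graph. For large images, a transmission example shows that no order which visits each pixel once per sweep has this guarantee.

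## 1 Introduction

When the prior model is log-concave, maximum *a posteriori* (MAP) reconstruction from photon counts is a convex minimization over nonnegative images. Iterative coordinate descent (ICD) solves it one pixel at a time, which makes the constraint easy to enforce. In the Newton-Raphson form of Bouman and Sauer (ICD/NR) [1], each update keeps the prior exact and replaces the log-likelihood by its second-order Taylor polynomial. Such an update can increase the objective.

Zheng, Saquib, Sauer and Bouman [2] removed this difficulty by functional substitution (FS). Their algorithm ICD/FS uses the mean of the second derivative between zero and the current pixel value, so that the quadratic majorizes the negative log-likelihood. Global convergence then follows from a theorem of Fessler and Hero [3]. They extended the method to parallel updates through a convexity argument of De Pierro [4], as did Fessler *et al.* [5]. They left open whether ICD/NR itself converges globally.

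Much of the later theory also rests on upper bounds. Erdoğan and Fessler [6] found the smallest curvature for which a parabola majorizes. General convergence theorems and rates for majorizing substitutes appear in [7, 8, 9], and rates for randomized parallel updates in [10]. It is also well known that a step derived from a quadratic majorizer may be lengthened by a factor below two [11, 12], and over-relaxation has been used with ICD [13]. These are sufficient conditions. They do not say whether the curvature must reflect the likelihood far from the current image.

The same question arises in Poisson matrix factorization, where Hsieh and Dhillon [14] use full coordinate Newton steps. Hien and Gillis [15] point out that this method lacks a convergence guarantee, and they damp the large steps. Recent coordinate Newton methods likewise use damping [16] or a line search [17].

We replace the convergence theorem of [2] by two exact conditions, each valid for every fixed scanner and data set satisfying the assumptions of Section 2. The first, Theorem 1, concerns sequential and parallel updates. It requires the Taylor remainder of the likelihood to be at most *twice* the quadratic term of the substitute. Sufficiency is the over-relaxation argument taken to its endpoint, and the new part is the converse. For a cyclic scan of at least four disjoint sets, a violation at a single image produces a periodic orbit under some smooth, strongly convex prior. No continuous choice of curvature made without reference to the prior can therefore do better.

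The second condition, Theorem 2, shows that independent random selection of pixels passes this barrier. For bounded continuous curvatures, half the *local* second derivative is necessary and sufficient for almost sure convergence under all strongly convex priors with Lipschitz gradient. It is also sufficient under the Markov random field priors used in [2]. This gives global convergence of ICD/NR in independent random order, with no damping, line search or evaluation of the objective, although its curvature can be an arbitrarily small fraction of any majorizing curvature. Theorem 3 shows that a fresh random permutation in each sweep, the random scan used in [2], is not enough.

## 2 Quadratic Substitution in Tomographic Reconstruction

Let the image $x$ lie in $\Omega=[0,\infty)^N$. Let $A$ be a nonnegative projection matrix with rows $A_{i*}$, and let $y_i\ge0$ be the counts. Up to a constant, the negative log-likelihood is $F(x)=\sum_iG_i(A_{i*}x)$, where

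$$
G_i(u)=\begin{cases}u+r_i-y_i\log(u+r_i)&\text{(emission)},\\ y_Te^{-u}+y_iu&\text{(transmission)}.\end{cases}\tag{1}
$$

Throughout, the dosage $y_T$ and the backgrounds $r_i$ are positive, and each pixel $j$ has a ray $i$ with $A_{ij}y_i>0$. Three facts follow directly from (1).

- $F$ is convex with bounded level sets, and its derivatives of orders one to three are bounded on $\Omega$.
- As a function of $x_j$, the second derivative $\partial_j^2F$ is positive, decreasing and convex.
- There is a $u_0>0$ such that $\partial_jF(x)>0$ whenever $x_j\ge u_0$.

The MAP estimate $\hat x$ minimizes $\Phi=F+P$ on $\Omega$, where $P$ is the negative log-prior.

Fix a family of pixel sets $S$ covering the image. Single pixels give sequential ICD, and larger sets give parallel updates. A *curvature rule* is a collection of continuous functions $\theta_j^S:\Omega\to(0,\infty)$, $j\in S$. It may depend in any way on the scanner and the data, but not on $P$. The update of $S$ is $T_Sx=x+d$, where $d$ minimizes

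$$
\nabla F(x)\cdot d+\tfrac12Q_S(x,d)+P(x+d),\qquad Q_S(x,d)=\sum_{j\in S}\theta_j^S(x)d_j^2,\tag{2}
$$

over all *feasible* $d$, meaning those supported in $S$ with $x+d\in\Omega$. If the prior links no two pixels of $S$, then (2) separates into scalar problems. A *scan* is a sequence of sets $S_n$, and it generates the iterates $x^{n+1}=T_{S_n}x^n$. For single pixels we write $T_j$ and $\theta_j$.

When only pixel $j$ varies, let $f(t)$, $h(t)$ and $\pi(t)$ denote $\partial_jF$, $\partial_j^2F$ and $\partial_jP$ at $x_j=t$. The rules of [1] and [2] are then

$$
\theta_j^{NR}(x)=h(x_j),\qquad \theta_j^{FS}(x)=\int_0^1h(ux_j)\,du .
$$

Both are bounded on $\Omega$.

We call a convex, continuously differentiable prior *admissible* if it is strictly convex in the pixels of each set $S$, and $\Phi$ is strictly convex with bounded level sets. We call it *regular* if it is strongly convex on $\mathbb R^N$ with Lipschitz gradient. Regular priors are admissible.

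We also consider the generalized Gaussian Markov random field (GGMRF) [18],

$$
P(x)=\sum_{\{j,k\}}\frac{b_{jk}}{p\sigma^p}|x_j-x_k|^p ,
$$

always with $1<p\le2$, $b_{jk}\ge0$, $N\ge2$ and a connected graph of neighbors. It is strictly convex along every nonconstant direction, and $F$ is strictly convex along the constant direction. It is therefore admissible unless some $S$ is the whole image.

## 3 Exact Curvature Condition for Cyclic Coordinate Descent

### 3.1 Global Convergence

The function (2) is strongly convex in $d$ and continuous in $x$, so $T_S$ is continuous. Its fixed points are the images satisfying the Kuhn-Tucker conditions for $\Phi$ at all pixels of $S$. The minimizer $d$ is characterized by

$$
\nu\cdot(d'-d)\ge0\ \text{ for all feasible }d',\qquad \nu_j=\partial_jF(x)+\theta_j^S(x)d_j+\partial_jP(x+d)\quad(j\in S).\tag{3}
$$

Taking $d'=0$ shows that $\lambda=-\nu\cdot d$ is nonnegative.

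Write $D_F(x,d)=F(x+d)-F(x)-\nabla F(x)\cdot d$, and define $D_P$ in the same way. The update changes $F$ by $\nabla F(x)\cdot d+D_F(x,d)$, and it changes $P$ by $\nabla P(x+d)\cdot d-D_P(x+d,-d)$. Adding the two gives the following identity.

**Lemma 1.** *If $T_Sx=x+d$, then*

$$
\Phi(T_Sx)-\Phi(x)=D_F(x,d)-Q_S(x,d)-D_P(x+d,-d)-\lambda .\tag{4}
$$

Strict descent implies convergence in any order of updates. The argument is of the classical free-steering type [19].

**Lemma 2.** *Let $P$ be admissible, and let the scan visit each pixel infinitely often. Suppose the iterates eventually remain in a closed set on which $\Phi(T_Sx)<\Phi(x)$ whenever $T_Sx\ne x$. Then $x^n\to\hat x$. The same holds with exact minimization over $S$ in place of $T_S$.*

*Proof.* The values $\Phi(x^n)$ eventually decrease to a limit $\Phi_\infty$, so the iterates are bounded. Let $x^{n_k}\to\bar x$, and let $J$ be the set of pixels at which $\bar x$ satisfies the Kuhn-Tucker conditions. Suppose $J$ is not the whole image. Let $m_k\ge n_k$ be the first index with $S_{m_k}\not\subset J$. Along a subsequence, $S_{m_k}=S$ is fixed and $x^{m_k}\to x'$.

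The image $x'$ agrees with $\bar x$ outside $J$, and $\Phi(x')=\Phi_\infty=\Phi(\bar x)$. Among feasible images agreeing with it outside $J$, $\bar x$ is the unique minimizer of $\Phi$. Hence $x'=\bar x$, and $\Phi(T_S\bar x)=\lim\Phi(x^{m_k+1})=\Phi(\bar x)$. This is impossible, because $T_S\bar x\ne\bar x$. Every limit point is therefore $\hat x$.

Exact minimization is also continuous and has the same fixed points, so the proof applies to it. ∎

Majorization is the inequality $D_F\le\frac12Q_S$. By (4), descent needs only

$$
D_F(x,d)\le Q_S(x,d)\qquad\text{for all }S,\text{ all }x\in\Omega\text{ and all feasible }d.\tag{5}
$$

An algorithm which violates (5) might still converge, with occasional increases of the objective. The next theorem shows that this cannot be guaranteed.

**Theorem 1.** *Fix a likelihood and a curvature rule as in Section 2.*

*(a) If (5) holds, then $x^n\to\hat x$ for every admissible prior, every initial image and every scan which visits each pixel infinitely often.*

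*(b) Let the sets partition the image into $B\ge4$ parts, scanned in a fixed cyclic order. If (5) fails, there are an infinitely differentiable regular prior and an initial image for which the iterates are periodic and nonconstant. The prior can be chosen to link no two pixels of the same set.*

*For such a cyclic scan, (5) is thus equivalent to global convergence under all admissible priors, and also under all regular priors.*

Part (a) follows from the two lemmas, since $D_P(x+d,-d)>0$ when $d\ne0$.

### 3.2 Necessity of the Condition

To prove (b), we choose the orbit first and then fit a prior to it. Fitting a convex function to prescribed iterates is an established method [20, 21], and coordinate search counterexamples of other kinds appear in [22, 23]. The difficulty here is that the likelihood and the rule are given, the violation of (5) may be arbitrarily slight, and every set is updated in every sweep. We use the following interpolation lemma, proved in the Appendix.

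**Lemma 3.** *Let $z^0,\dots,z^{m-1}$ be distinct points of $\mathbb R^q$, with $m\ge2$ and $z^m=z^0$. Suppose that for each $n$ there is a vector $\ell^n$ such that $\ell^n\cdot z$ attains its maximum over these points exactly at $z^n$ and $z^{n+1}$. Let $g^0,\dots,g^{m-1}$ be vectors with*

$$
W=\sum_ng^n\cdot(z^{n+1}-z^n)>0.\tag{6}
$$

*Then there are a number $\Lambda$ and an infinitely differentiable regular function $\Psi$ such that $\nabla\Psi(z^{n+1})=g^n+\Lambda\ell^n$ for every $n$.*

We call $W$ the *work* around the path.

*Step 1: a closed path in four coordinates.* Fix $K\ge2$. In the $(\xi_1,\xi_2)$ plane put

$$
R_0=R_K=(K^2,0),\qquad R_k=(k^2,k)\ \ (0<k<K),\qquad C_k=((k+1)^2,k)\ \ (0\le k<K).
$$

The closed path $R_0,C_0,R_1,\dots,C_{K-1},R_K$ changes the two coordinates alternately. Each $R_k$ is the unique maximizer of a linear function over these $2K$ points. For $k=0$, use $\xi_1-K^2\xi_2$. For $0<k<K$, use $2k\xi_2-\xi_1$. This function is negative at $R_0$, equals $k^2-(l-k)^2$ at $R_l$ for $0<l<K$, and is less than $k^2-(l-k)^2$ at each $C_l$.

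Now form a closed path in $\mathbb R^4$ by joining the pieces

$$
(R_k,R_k)\to(C_k,R_k)\to(R_{k+1},R_k)\to(R_{k+1},C_k)\to(R_{k+1},R_{k+1}),\qquad0\le k<K.\tag{7}
$$

It has $4K$ distinct vertices and changes $\xi_1,\xi_2,\xi_3,\xi_4$ cyclically. The coordinate $\xi_2$ climbs through $0,1,\dots,K-1$ and then jumps back to $0$.

The first three vertices in (7) are the only ones whose second half is $R_k$. The last three are the only ones whose first half is $R_{k+1}$. Each triple is therefore the set of maximizing vertices of a linear function.

Every move is one of the two moves within such a triple. Add to the linear function a small multiple of the coordinate changed by the other move, with the sign which lowers the third vertex relative to the other two. The result is maximal exactly at the two ends of the given move. Since it is equal at these ends, it does not involve the coordinate changed by that move.

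*Step 2: the orbit.* Let $D_F(x,d)>Q_S(x,d)$. After a small perturbation, $d_j\ne0$ for all $j\in S$. Label the sets $S^1,\dots,S^B$ in their cyclic order so that $S=S^2$. To a vertex $\xi$ of (7), assign the image

$$
z_j=\begin{cases}x_j+\left(1-\dfrac{\xi_2}{K-1}\right)d_j&j\in S^2,\\[4pt] x_j+\varepsilon\xi_b&j\in S^b,\ b=1,3,4,\\ x_j&\text{otherwise},\end{cases}
$$

where $\varepsilon>0$. This gives a closed path $z^0,\dots,z^{4K}=z^0$ in $\Omega$.

For a move $n$ which changes $S^b$, set

$$
g_j^n=-\partial_jF(z^n)-\theta_j^{S^b}(z^n)(z_j^{n+1}-z_j^n),\qquad j\in S^b.\tag{8}
$$

If $b=4$, also set $g_j^n=-\partial_jF(z^{n+1})$ for $j\in S^5\cup\dots\cup S^B$. Call these components *prescribed*, and set the others to zero.

Suppose a convex prior has $\partial_jP(z^{n+1})=g_j^n$ for all prescribed components. Then (3) holds with $\nu=0$ at every update. The algorithm follows the path, and the sets $S^5,\dots,S^B$ never move. It remains to construct such a prior.

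*Step 3: the work is positive.* First let $\varepsilon=0$. The jump from $x$ to $x+d$ contributes $-\nabla F(x)\cdot d-Q_S(x,d)$ to $W$. The $K-1$ return moves contribute

$$
\sum_{k=1}^{K-1}\left[\frac{\nabla F(x+u_kd)\cdot d}{K-1}-\frac{Q_S(x+u_kd,d)}{(K-1)^2}\right],\qquad u_k=\frac{k}{K-1},
$$

which tends to $F(x+d)-F(x)$ as $K\to\infty$. Hence $W\to D_F(x,d)-Q_S(x,d)>0$. Fix $K$ with $W>0$, and then fix $\varepsilon>0$ small enough to keep $W$ positive.

*Step 4: the prior.* Let $\tau$ range over all selections of one pixel from each of the $B$ sets. For sequential updates there is only one selection. Divide each $g_j^n$ equally among the selections containing $j$. This gives vectors $g^{n,\tau}$, supported in $\tau$, whose works $W_\tau$ sum to $W$.

Suppose $\tau$ and $\tau'$ share a pixel $j$ of $S^1$ or $S^2$. At one move of $j$, add a constant to $g_j^{n,\tau}$ and subtract it from $g_j^{n,\tau'}$. This transfers any desired amount of work between them and leaves $\sum_\tau g^{n,\tau}=g^n$ unchanged. Any two selections are connected in this way through a third, so we may make all the $W_\tau$ equal, and hence positive.

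The path restricted to $\tau$ is an injective affine image of (7). Step 1 supplies vectors $\ell^n$ for it, and these vanish in all prescribed components. Lemma 3, applied to $g^{n,\tau}$, gives a function $\Psi_\tau$ of the pixels in $\tau$. The sum $P=\sum_\tau\Psi_\tau$ has the prescribed derivatives. It is regular because the selections cover the image, and no term contains two pixels of the same set. This proves Theorem 1. ∎

### 3.3 The Condition for Sequential and Parallel Updates

For a change $\delta\ge-x_j$ in pixel $j$ alone,

$$
D_F=\delta^2\int_0^1(1-u)\,h(x_j+u\delta)\,du .
$$

Since $h$ decreases, the integral is largest at $\delta=-x_j$. For sequential updates, (5) is therefore equivalent to

$$
\theta_j(x)\ge\theta_j^*(x):=\int_0^1u\,h(ux_j)\,du .\tag{9}
$$

For $N\ge4$, $\theta^*$ is thus the pointwise smallest rule which converges globally in raster order under every admissible prior. The smallest majorizing curvature, obtained by applying the formula of [6] to one pixel, is $2\theta^*$.

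The three sequential rules all have the form $\sum_iA_{ij}^2G_i''(A_{i*}x)\,\kappa(s_{ij})$, with $s_{ij}$ and $\kappa$ as follows.

| | $s_{ij}$ | $\kappa$ for $\theta^{NR}$ | $\kappa$ for $\theta^*$ | $\kappa$ for $\theta^{FS}$ |
|---|---|---|---|---|
| Emission | $A_{ij}x_j/(A_{i*}x+r_i)$ | $1$ | $(-\log(1-s)-s)/s^2$ | $1/(1-s)$ |
| Transmission | $A_{ij}x_j$ | $1$ | $(e^s-1-s)/s^2$ | $(e^s-1)/s$ |

Comparison of power series gives $\theta^{FS}\ge2\theta^*$, so Theorem 1(a) includes the convergence of ICD/FS.

Now let $x_j\to\infty$ with the other pixels fixed. On every ray through $j$, $s_{ij}$ tends to $1$ in emission and to $\infty$ in transmission. Both $\theta^{FS}/\theta^*$ and $\theta^*/\theta^{NR}$ then tend to infinity. Consequently, *for every likelihood of Section 2 with $N\ge4$, raster-scan ICD/NR has a nonconstant periodic orbit under some regular prior.*

The table also gives a condition under which ICD/NR is safe. The factor $\kappa$ for $\theta^*$ increases from $1/2$, and it is still below $1$ at $s=0.68$ in emission and at $s=1.79$ in transmission. Suppose all $s_{ij}$ eventually stay below the relevant value. By Lemmas 1 and 2, ICD/NR then converges under any admissible prior and any scan which visits each pixel infinitely often. The emission constant comes from the same scalar inequality as the step test in [15].

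For parallel updates, an explicit solution of (5) follows by combining the separation argument of [2, 4, 5] with the calculation above. Put

$$
W_{S,i}=\sum_{j\in S}A_{ij},\qquad m_i=\sum_{j\in S}A_{ij}x_j,\qquad c_i=\int_0^1(1-u)\,G_i''(A_{i*}x-um_i)\,du .
$$

A feasible $d$ has $A_{i*}d\ge-m_i$. Monotonicity of $G_i''$ and the Cauchy-Schwarz inequality give

$$
D_F(x,d)\le\sum_ic_i(A_{i*}d)^2\le\sum_{j\in S}d_j^2\sum_iA_{ij}W_{S,i}c_i .
$$

Hence $\theta_j^S=\sum_iA_{ij}W_{S,i}c_i$ satisfies (5). This rule evaluates $G_i$ only at nonnegative arguments, so it avoids the search for an evaluation point which the parallel emission algorithm of [2] sometimes requires.

## 4 Convergence of Newton-Raphson Updates via Random Pixel Selection

The orbit of Section 3.2 depends on the order of the updates. We now consider the *independent scan*, in which single pixels are drawn independently from a fixed distribution giving each pixel positive probability. The condition on the curvature then becomes local.

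**Theorem 2.** *Fix a likelihood and a bounded sequential curvature rule as in Section 2, and consider the condition*

$$
\theta_j(x)\ge\tfrac12\,\theta_j^{NR}(x)\qquad\text{for all }j\text{ and all }x\in\Omega.\tag{10}
$$

*(a) If (10) holds, then under the independent scan $x^n\to\hat x$ almost surely, for every initial image and every regular or GGMRF prior. For regular priors, and for the GGMRF with $p=2$, there are $C<\infty$ and $\rho<1$ such that*

$$
\mathbb E\,[\Phi(x^n)-\Phi(\hat x)]\le C\rho^n\,[\Phi(x^0)-\Phi(\hat x)].\tag{11}
$$

*For a regular prior, these constants do not depend on $x^0$.*

*(b) If (10) fails, there are a regular prior and an initial image from which no scan converges to $\hat x$.*

*Thus (10) is equivalent to almost sure global convergence under all regular priors. In particular, (a) applies to ICD/NR.*

### 4.1 Global Convergence under the Independent Scan

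Under (10) the objective need not decrease. We show instead that a neighborhood of $\hat x$ is never left once entered, and that it can be reached from every image. Write $V=\Phi-\Phi(\hat x)$. Let $\delta_j$, $\nu_j$ and $\lambda_j$ be the step and the quantities of Section 3.1 for the update $T_j$ at $x$.

*Step 1: an invariant region.* For a regular prior, let $\mathcal X=\Omega$. For the GGMRF, let $\mathcal X=[0,H]^N$, where $H\ge2u_0$ is large enough that the box contains $x^0$ and $\hat x$.

To see that the box is invariant, suppose an update takes a pixel from $t\le H$ to $t+\delta>H$. The new value exceeds all its neighbors, so $\pi(t+\delta)>0$. Then (3) and (10) give

$$
0<\delta<-f(t)/\theta_j\le-2f(t)/h(t).
$$

Since $f$ is concave, $0<f(u_0)\le f(t)+h(t)(u_0-t)$. Hence $t+\delta<t+2(u_0-t)\le H$, a contradiction.

On $\mathcal X$, the prior is strongly convex in each single pixel, with some modulus $\mu>0$. For the GGMRF this holds because the derivative of $|u|^p/p$ increases at rate at least $(p-1)H^{p-2}$ on $[-H,H]$.

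*Step 2: small steps descend.* The first and third derivatives of $F$ are bounded. Together with (10), this gives $D_F-\theta_j\delta_j^2\le C_1\min(|\delta_j|,|\delta_j|^3)$. The right side is at most $\mu\delta_j^2/4$ when $|\delta_j|\le\mu/(4C_1)$, and it is always at most $\mu\delta_j^2/4+b_0$ for a constant $b_0>0$.

Each $\delta_j$ is continuous in $x$ and vanishes at $\hat x$. So there is an $\eta>0$ such that $|\delta_j|\le\mu/(4C_1)$ for all $j$ on $\mathcal V=\{x\in\mathcal X:V(x)\le\eta\}$. Let $\chi$ be the indicator of $\mathcal X\setminus\mathcal V$. Since $D_P\ge\mu\delta_j^2/2$, Lemma 1 yields

$$
V(T_jx)\le V(x)-\lambda_j-\tfrac{\mu}{4}\delta_j^2+b_0\chi(x).\tag{12}
$$

In particular, $\mathcal V$ is invariant, and Lemma 2 applies once it has been entered.

*Step 3: repeated updates of one pixel converge.* Hold all pixels but $j$ fixed. Then $T_j$ is a continuous map of a compact interval $[0,H]$ into itself. For the GGMRF this is Step 1. For a regular prior, choose $H\ge x_j$ with $\pi(H)>\sup|f|$. By (3), no upward step can end above $H$.

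Suppose this map exchanges two points $s<t$. Since $t>0$, (3) gives

$$
f(s)+\theta_j(s)(t-s)+\pi(t)=0,\qquad f(t)-\theta_j(t)(t-s)+\pi(s)\ge0 .
$$

Subtracting, and using $\pi(t)>\pi(s)$ and (10), we obtain

$$
\int_s^th(u)\,du>(\theta_j(s)+\theta_j(t))(t-s)\ge\frac{h(s)+h(t)}2\,(t-s).
$$

This contradicts the convexity of $h$.

Coppel's theorem [24] states that if a continuous map of a compact interval into itself has no orbit of least period two, then every orbit converges to a fixed point. The only fixed point here is the minimizer of $\Phi$ along the line. Hence $T_j^kx\to M_jx$ as $k\to\infty$, where $M_j$ denotes exact minimization over pixel $j$. In particular, $M_j$ maps $\mathcal X$ into itself.

*Step 4: $\mathcal V$ can be reached from every image.* Let $\mathcal U$ be the set of $x\in\mathcal X$ which some finite sequence of updates carries into $\{V<\eta\}$. By continuity, $\mathcal U$ is open in $\mathcal X$. By Step 3, $M_jx\in\mathcal U$ therefore implies $x\in\mathcal U$. Cyclic exact minimization converges to $\hat x$ by Lemma 2, so it enters $\mathcal U$ after finitely many steps. Working backward along these steps gives $\mathcal U=\mathcal X$.

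A sequence of updates which serves one image also serves a neighborhood of it, so finitely many sequences serve any compact $\mathcal K\subset\mathcal X$. Since $\mathcal V$ is invariant, there are $m\ge1$ and $\alpha>0$ with

$$
\Pr(x^{n+m}\in\mathcal V\mid x^n=x)\ge\alpha\qquad(x\in\mathcal K).\tag{13}
$$

For the GGMRF, take $\mathcal K=\mathcal X$. Almost surely the iterates enter $\mathcal V$ and each pixel is visited infinitely often, so $x^n\to\hat x$.

*Step 5: the rate.* Now let the prior be regular, or a GGMRF with $p=2$. Then $\nabla P$ is Lipschitz. After decreasing $\mu$, $\Phi$ is $\mu$-strongly convex on $\mathcal X$. For the GGMRF this holds because the Hessian of $\Phi$ is positive definite on the compact box.

Since the rule is bounded, $|\nu_j-\partial_j\Phi(x)|\le C_2|\delta_j|$. Put $e=\hat x-x$. By (3), $-\nu_je_j\le\lambda_j$, so

$$
V(x)\le\sum_j\left(-\partial_j\Phi(x)e_j-\tfrac\mu2e_j^2\right)\le\sum_j\left(\lambda_j+\frac{C_2^2}{2\mu}\delta_j^2\right).
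$$

Averaging (12) over the choice of pixel gives a constant $c\in(0,1)$ with

$$
\mathbb E[V(x^{n+1})\mid x^n=x]\le(1-c)V(x)+b_0\chi(x).\tag{14}
$$

We combine (13) and (14) by the weighting device used for Markov chains in [25]. Take $\mathcal K=\{x\in\mathcal X:V(x)\le\max(\eta,2b_0/c^2)\}$, with its constants $m$ and $\alpha$. Put $\beta=\alpha c/(2b_0)$ and $Z=\beta V+\chi$.

The value of $\chi$ never increases along the iterates. So (14) bounds the expectation of $V$ after $m$ steps by $(1-c)V(x)+(b_0/c)\chi(x)$. The expectation of $Z$ after $m$ steps is therefore at most

$$
\begin{cases}(1-c)\beta V(x)&x\in\mathcal V,\\ (1-c)\beta V(x)+1-\alpha/2&x\in\mathcal K\setminus\mathcal V,\\ (1-c/2)\beta V(x)+1&x\notin\mathcal K.\end{cases}
$$

In the last case $V(x)>\eta$, so all three bounds are at most $\rho_0Z(x)$ for a single $\rho_0<1$. By (14), one step increases $\mathbb EZ$ by at most a constant factor. Since $\beta V\le Z\le(\beta+1/\eta)V$, we obtain (11) with $\rho=\rho_0^{1/m}$. Then $\sum_nV(x^n)$ has finite expectation, so $x^n\to\hat x$ almost surely. This proves (a).

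### 4.2 Necessity of the Local Condition

Suppose $\theta_j(x)<\frac12\theta_j^{NR}(x)$. Let $z^0=z^2=x$, and obtain $z^1$ by raising pixel $j$ from $s=x_j$ to $t>s$. For $n=0,1$, define $g_j^n$ as in (8), and put $g_k^n=-\partial_kF(z^{n+1})$ for $k\ne j$. The work is

$$
W=(t-s)^2\left[\frac{f(t)-f(s)}{t-s}-\theta_j(z^0)-\theta_j(z^1)\right],
$$

which is positive for $t$ close to $s$. Lemma 3, with $m=2$ and $\ell^n=0$, gives a regular prior with these gradients.

Under this prior, each visit to pixel $j$ exchanges $z^0$ and $z^1$, and visits to other pixels change nothing. Neither image is $\hat x$, since neither is fixed by $T_j$. This proves Theorem 2. ∎

### 4.3 Scans Which Visit Each Pixel Once per Sweep

Random orders are often implemented by permuting the pixels in each sweep. Theorem 2 does not extend to such scans, even when the prior is specified in advance.

**Theorem 3.** *There is an $N_0$ with the following property. For every $N\ge N_0$ and every convex, continuously differentiable $P$ on $\mathbb R^N$, there are a transmission likelihood as in Section 2 and an initial image from which ICD/NR fails to converge under every scan that visits each pixel exactly once per sweep.*

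*Proof.* Let $L$ be a large integer, $a=3L/2$ and $N\ge2L$, and index the pixels modulo $N$. For each $j$, take $L^3$ rays with projection $x_j$ and count $y$, and one ray with projection $Lx_{j-1}+x_j/L$ and count $0$. Here $y$ is a positive integer, and $y_T=ye^a$. Then

$$
\frac{F(x)}{L^3y_T}=\sum_j\left[e^{-x_j}+e^{-a}x_j+L^{-3}e^{-Lx_{j-1}-x_j/L}\right].
$$

Write $t=x_j$ and $v=L^{-3}e^{-Lx_{j-1}-t/L}$. The ray joining $j$ to $j+1$ contributes at most $e^{-t}/L$ in magnitude to each of the first two derivatives of this sum in $t$. The Newton point $U=t-f(t)/h(t)$ therefore satisfies

$$
U-t=\frac{(1+o(1))e^{-t}+v/L-e^{-a}}{(1+o(1))e^{-t}+v/L^2}.
$$

Here and below, $o(1)$ refers to $L\to\infty$ and is uniform in $N$, $y$ and the images considered. Three cases will occur.

- **(A)** If $x_{j-1}\ge1.8$ and $t\le a+1$, then $v=o(e^{-t})$, so $U=t+1-e^{t-a}+o(1)$.
- **(B)** If $x_{j-1}\le1.1$ and $a-1\le t\le5L$, then $v\ge L^{-3}e^{-1.1L-5}$, while $e^{-t}$ and $e^{-a}$ are at most $e^{1-1.5L}$. So $U=t+L+o(1)$.
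- **(C)** If $x_{j-1}\ge1.8$ and $2L\le t\le5L$, the numerator is at most $-e^{-a}/2$ and the denominator is at most $e^{-1.8L}$. So $U<-1$.

Fix $L$ large, and set $N_0=2L$. Including the prior moves the unconstrained minimizer away from $U$ by at most $|\pi(U)|/h(t)$. On $[0,5L]^N$, $U$ is bounded and independent of $y$, while $h$ is at least a positive multiple of $y$. For large $y$, the actual updates therefore obey the formulas in (A) and (B) with error below $0.05$, and they give exactly $0$ in (C).

Let $I=[a-1,a+1]$. Under (A), a pixel in $I$ remains in $I$, and a pixel below $I$ rises by at least $1/2$ without passing $a+1$. A pixel starting at $0$ is at most $1.1$ after one visit, at least $1.8$ after two, and in $I$ after $3L$ visits.

Start with $x_1=0$ and all other pixels equal to $a$. We show by induction that the run divides into stages $m=1,2,\dots$. Stage $m$ begins in some sweep $k_m$, just after pixel $m$ has been set to $0$, with pixel $m+1$ in $I$ and all remaining pixels in $[1.8,a+1]$. The initial image has this form, with $k_1=0$.

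During stage $m$, every pixel except $m+1$ follows (A). Pixel $m$ remains at most $1.1$ until its visit in sweep $k_m+2$, and is at least $1.8$ afterward. Before that visit, pixel $m+1$ is visited at least once and at most three times. These updates follow (B) and place it in $[2L,5L]$. Its next update follows (C) and sets it to $0$. This ends the stage, with $k_{m+1}\ge k_m+2$.

It remains to check that pixel $m+2$ is then in $I$. Either it has been in $I$ from the start, or it has followed (A) during the $N-1$ stages since it was last set to $0$. Those stages contain at least $2(N-1)-1\ge3L$ complete sweeps, which suffices.

Every pixel thus equals $0$ infinitely often and is at least $2L$ infinitely often. ∎

## 5 Conclusion

The curvature needed for global convergence of coordinate descent depends on the order of the updates. Among continuous rules chosen without reference to the prior, cyclic scans of at least four disjoint sets require exactly condition (5). For single pixels this is half the smallest majorizing curvature. Among bounded sequential rules, the independent scan requires exactly half the Newton-Raphson curvature for convergence under all regular priors.

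The question raised in [2] about ICD/NR accordingly has two answers. With a GGMRF prior, $1<p\le2$, the unmodified updates converge almost surely under the independent scan. With the same prior and sufficiently many pixels, there is a transmission problem on which they fail under every scan that visits each pixel once per sweep.

The examples of failure are worst-case constructions, and they do not conflict with the good behavior of ICD/NR reported on real data. The constants in (11) come from a compactness argument and are not estimates of practical speed. Emission data with zero background, and the exact threshold for randomly selected parallel sets, are not treated here.

## 6 Appendix: A Prior with Prescribed Gradients

We prove Lemma 3 by the usual maximum of supporting functions. By (6), there are numbers $v_0,\dots,v_m$ with $v_m=v_0$ and

$$
v_{n+1}-v_n=g^n\cdot(z^{n+1}-z^n)-W/m .
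$$

Define the affine functions

$$
\varphi_n(z)=v_{n+1}+(g^n+\Lambda\ell^n)\cdot(z-z^{n+1}).
$$

Then $\varphi_n(z^{n+1})=v_{n+1}$ and $\varphi_n(z^n)=v_n-W/m<v_n$. At every other point $z^k$ we have $\ell^n\cdot(z^k-z^{n+1})<0$, so $\varphi_n(z^k)<v_k$ once $\Lambda$ is large.

For small $\gamma>0$, the function

$$
\Psi_0(z)=\max_n\left\{\varphi_n(z)+\gamma\|z-z^{n+1}\|^2\right\}
$$

therefore coincides with its $n$th term in a neighborhood of $z^{n+1}$. It is the sum of $\gamma\|z\|^2$ and a maximum of finitely many affine functions.

Let $\Psi$ be the convolution of $\Psi_0$ with a smooth, even probability density of sufficiently small support. Then $\Psi$ is infinitely differentiable and strongly convex, and its Hessian is bounded. The convolution changes a quadratic only by a constant, so $\nabla\Psi(z^{n+1})=g^n+\Lambda\ell^n$. ∎
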